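# The breakdown probability of the $L_1$ estimator in large multi-way tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unsaturated hierarchical loglinear models with all main effects, for a fixed number of variables whose numbers of categories all tend to infinity. Cells are missing or contaminated independently at random, and the outliers take arbitrary values. We first derive an asymptotic lower bound on the breakdown probability of regression equivariant estimators. Next we show that the $L_1$ estimator attains it at every contamination level, apart from ties, which cost at most a factor 2. If the cells are contaminated in random order, then with probability tending to one $L_1$ breaks down at exactly the step at which some marginal section first becomes half contaminated. The results extend to models with uniform association terms.

## Keywords

$L_1$ regression, stochastic breakdown, contingency tables, hierarchical loglinear model, hitting time.

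## 1 Introduction

An $m$-way contingency table has a cell $x=(x_1,\dots,x_m)$ for every combination of categories $1\le x_i\le c_i$. A hierarchical loglinear model (Bishop et al. 1975) is given by *generators* $S_1,\dots,S_G\subset\{1,\dots,m\}$, none of which contains another. It describes the log counts by
$$y_x=g_1(x_{S_1})+\dots+g_G(x_{S_G})+\text{error}_x .\tag{1}$$
We assume that every variable occurs in a generator and that the model is not saturated, so $G\ge2$.

Fixing the variables of one generator gives a set of cells which we call a *section*. The sections of one generator partition the table and form a *family*. The model space $V$ is spanned by the indicators $1_L$ of the sections. Let $n$ be the number of cells, $\kappa$ the largest number of sections in a family, $d=n/\kappa$ the smallest size of a section, and $c=\min c_i$.

Hubert (1997) proved that the $L_1$ estimator has the maximal breakdown value in two-way tables. That value is small, because the worst outliers are all in one row or column. Terbeck and Davies (1998) went further and showed that in two-way tables $L_1$ handles every unconditionally identifiable pattern of outliers. This fails for multi-way tables (see Remark 2 in Section 3), and in general designs $L_1$ can be far from optimal (Mizera and Müller 1999).

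For structured data, Donoho and Huber (1983) suggested looking at the probability that randomly placed outliers cause breakdown. Donoho and Tanner (2009) observed sharp transitions of this probability for $L_1$ fits in simulations. Sampling arguments as in Talagrand (1990) and Cohen and Peng (2015) yield sufficient conditions for robustness, with unspecified constants. Sharp thresholds are known for the related problem of recovering binary labels from pairwise data (Abbe et al. 2014, Hajek et al. 2016), where the exponent $(\sqrt a-\sqrt b)^2$ used below also occurs. The case with missing cells but no outliers is akin to the connectivity of random graphs and complexes (Linial and Meshulam 2006, Kahle and Pittel 2016).

Here we determine the breakdown probability of $L_1$ up to a factor $1+o(1)$, for every model (1) on a large table of any shape. Section 2 gives a lower bound for all regression equivariant estimators. Section 3 shows that $L_1$ reaches it except for ties, and identifies the moment at which $L_1$ breaks down. Section 4 treats ordered categories.

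## 2 Minimal breakdown probability for multi-way tables

Independently of the others, each cell is observed with probability $\pi\in(0,1]$, and an observed cell is an outlier with probability $\varepsilon$. Let $O$ be the set of observed cells and $A\subset O$ the set of outliers. Put $w_x=1$ on $O\setminus A$, $w_x=-1$ on $A$ and $w_x=0$ elsewhere. For a set of cells $B$ write $w(B)=\sum_Bw_x$ and $\nu(B)=|B\cap O|$.

An estimator $T$ maps the observed responses to $V$. It is regression equivariant if $T(y+f)=T(y)+f$ for all $f\in V$. It *breaks down at* $B\subset O$ if it is unbounded when the responses in $B$ are replaced by arbitrary values and the others are held fixed. If a nonzero $f\in V$ vanishes on $O$, we agree that every estimator breaks down at every $B$. The breakdown probability refers to $B=A$.

A section $L$ is *lost* if $w(L)\le0$. Let $Q$ be the probability that some section is lost. Let $Q_*$ be the same probability when each tie $w(L)=0$ is decided by an independent fair coin. Then $Q/2\le Q_*\le Q$, and $Q_*=Q$ if $\pi=1$ and all $c_i$ are odd.

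In all limits $m$ is fixed and $c\to\infty$. The limits are uniform in the model, the shape of the table, $\pi$, $\varepsilon$, the data and the estimator. The letter $C$ stands for constants depending only on $m$.

**Theorem 1** *Under model (1), every regression equivariant estimator has breakdown probability at least $(1-o(1))Q_*$.*

The proof needs three lemmas. Note that $c\le\min(\kappa,d)$ and $n\le\kappa^m$. Any other family cuts a section into at least $c$ equal parts, so
$$|L\cap L'|\le |L|/c\qquad(L\ne L').\tag{2}$$
We exclude the trivial case $\pi=1$, $\varepsilon=0$. For $\varepsilon<1/2$ put
$$a=\pi(1-\varepsilon),\quad b=\pi\varepsilon,\quad \mu=1-2\varepsilon,\quad\delta=Ew_x=\pi\mu,$$
$$I=-\log\{1-(\sqrt a-\sqrt b)^2\},\qquad \Lambda=dI .$$
Then $I\ge\delta^2/(2\pi)$. Let $q$ be the probability that a section of size $d$ is lost.

**Lemma 1** *Let $\varepsilon<1/2$ and $u\ge0$.*

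*(a) $q\ge\frac12\exp(-\Lambda-3\sqrt\Lambda-3\Lambda/\sqrt d)$, and $P(w(B)\le-u)\le\exp(-I|B|-Iu/\delta)$.*

*(b) $P(w(B)\le u)\le\exp(-0.997I|B|+22Iu/\delta)$.*

*(c) Fix $s>0$. If $\Lambda\le2\log\kappa$, $1\le v\le C\kappa^{-s}\delta d$ and $|B|\ge(1-\kappa^{-1/4})d$, then $P(|w(B)|\le v)\le\kappa^{-s+o(1)}e^{-\Lambda}$.*

**Proof:** Put $\lambda_0=\frac12\log(a/b)\le\infty$. We have
$$Ee^{-\lambda w_x}=e^{-I}+\big(\sqrt{ae^{-\lambda}}-\sqrt{be^{\lambda}}\big)^2,\qquad I\ge a(1-e^{-\lambda_0})^2 .$$
Part (a) is immediate for $b=0$. For $b>0$,
$$P(w(B)=j)=e^{-I|B|+\lambda_0j}P_0(w(B)=j),\tag{3}$$
where under $P_0$ the $w_x$ are independent and symmetric with variance $2ae^{I-\lambda_0}\le1$. Jensen's inequality gives $\lambda_0\ge I/\delta$, hence the upper bound in (a). It also gives $q\ge\frac12e^{-\Lambda-\lambda_0\sigma}$ with $\sigma^2=2dae^{I-\lambda_0}$. If $I\le1$, then $\lambda^2e^{-\lambda}\le(1-e^{-\lambda})^2$ yields $\lambda_0^2\sigma^2\le2e\Lambda$. If $I>1$, then $\sigma^2\le d\min(1,2e^{I-\lambda_0})$ yields $\lambda_0\sigma\le(I+2)\sqrt d\le3\Lambda/\sqrt d$.

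For (b) apply Chernoff's bound with $\lambda=\min(\lambda_0,I+7)$. If $\lambda_0\le1$, then $\lambda\delta\le2a\lambda_0^2\le6I$. Otherwise $a\le3I$, so $\lambda\delta\le22I$ and $Ee^{-\lambda w_x}\le e^{-I}(1+3e^{-7}I)\le e^{-0.997I}$.

In (c), $\mu\delta d\le2\Lambda$ implies $\mu v\to0$. Hence $\mu\to0$ and $\lambda_0v\le2\mu v\to0$. Under $P_0$ the variance of $w(B)$ is at least $\pi d/2$. By (3) and the Berry–Esseen theorem, the probability is at most $Ce^{-\Lambda}v/\sqrt{\pi d}\le C\kappa^{-s}\sqrt\Lambda\,e^{-\Lambda}$. $\square$

Put $\eta=10^{-5}$. If $\varepsilon\ge1/2$ or $\Lambda\le(1-\eta/2)\log\kappa$, then $\kappa q\to\infty$ and $Q\to1$. In all remaining lemmas except Lemma 4 we therefore assume
$$\varepsilon<1/2,\qquad\Lambda\ge(1-\eta/2)\log\kappa .\tag{4}$$
Then $q\ge e^{-(1+o(1))\Lambda}$ and $Q\ge\frac12\min(1,\kappa q)$. We call a quantity *negligible* if it is $o(Q)$. It follows that
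$$\kappa^se^{-t\Lambda}\ \text{ is negligible if }t>1\text{ and }s<(1-\eta/2)t .\tag{5}$$
An event has *overwhelming* probability if its complement has probability at most $Ce^{-10m\Lambda}$. This bound is at most $Cn^{-9}$, and it remains negligible after multiplication by $\kappa^2$.

Put $D=3^m$ and $\theta=\eta/(8D)$. We distinguish two cases.

- In the *nearly clean case*, $I>4/\theta$. Then $1-a\le e^{-I}$, so $\delta\ge1/2$ and $1-\delta\le\theta\delta$.
- In the *main case*, $I\le4/\theta$. Then $\Lambda\le C\delta^2d/\pi\le C\pi d$.

We measure the overlap of two distinct sections by
$$r(L',L)=\frac{\nu(L\cap L')+\pi|L\cap L'|}{\pi|L'|}.$$

**Lemma 2** *With overwhelming probability, for all $L\ne L'$,*
$$\nu(L)\le C\pi|L|,\qquad r(L',L)\le\beta:=2/\sqrt{\log c},\tag{6}$$
$$|w(L\cap L')|\le C\delta|L'|\sqrt{r(L',L)} .\tag{7}$$

**Proof:** In the nearly clean case this always holds, by (2). In the main case, (6) follows from (2), from $\pi d\ge\Lambda/C$, and from the bound $P(Y\ge u)\le(e\,EY/u)^u$ for binomial $Y$. Write $\nu=\nu(L\cap L')$. Given $O$, Hoeffding's inequality yields $|w(L\cap L')|\le\mu\nu+C\sqrt{\Lambda\nu}$ with overwhelming probability. Finally, when $r(L',L)\le1$,
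$$\mu\nu+\sqrt{\Lambda\nu}\le C\delta|L'|\sqrt{r(L',L)} .\qquad\square\tag{8}$$

A section is *critical* if $w(L)\le\eta\delta|L|$, and *weak* if $w(L)\le3\eta\delta|L|$. We say that $L'$ *leans on* $L$ if $r(L',L)>\kappa^{-1/4}$. A pair of distinct sections is *regular* if neither leans on the other, both have at most $3d$ cells, and $\Lambda\le2\log\kappa$. Regularity depends only on $O$.

**Lemma 3** *(a) With overwhelming probability there are at most $\kappa^{0.03}$ critical sections, and every section leans on at most $C$ of them.*

*(b) The expected number of irregular pairs of weak sections is negligible.*

**Proof:** On the event of Lemma 2, a weak section $L$ satisfies $w(L\setminus L')\le4\eta\delta|L|$ for every $L'\ne L$. By Lemma 1(b), this inequality has probability at most $e^{-0.99I|L|}$. The same bound holds for the probability that $L$ is weak. Markov's inequality gives $\sum_LP(L'\text{ leans on }L)\le2G\kappa^{1/4}$. Leaning depends only on the cells of $L\cap L'$.

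The sections of one family are independent. So a family has $j$ critical sections with probability at most $(e\kappa e^{-0.99\Lambda}/j)^j$, and we take $j=\lceil\kappa^{0.03}/G\rceil$. Likewise, the probability that $L'$ leans on $j$ sections $L$ of one family with $w(L\setminus L')\le4\eta\delta|L|$ is at most $(2G\kappa^{1/4}e^{-0.99\Lambda})^j\le e^{-j\Lambda/2}$. Taking $j=30m$ proves (a).

For (b), use the independence of $L\setminus L'$, $L'\setminus L$ and $L\cap L'$. The three kinds of irregular pairs contribute at most $C\kappa^{5/4}e^{-1.98\Lambda}$, $C\kappa^2e^{-2.97\Lambda}$ and, when $\Lambda>2\log\kappa$, $C\kappa^2e^{-1.98\Lambda}\le C\kappa e^{-1.48\Lambda}$. Now apply (5). $\square$

**Proof of Theorem 1:** Let $B\subset L\cap O$ and $B'=(L\cap O)\setminus B$. The responses $y+s1_B$ and $y-s1_{B'}$ differ by $s1_L$ on $O$. By equivariance, $T$ breaks down at $B$ or at $B'$. For $\varepsilon\le1/2$, the larger of the two sets is not the more probable value of $A\cap L$. Hence, given $O$, the estimator breaks down at $A\cap L$ with probability at least
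$$q_L=P(w(L)<0\mid O)+\tfrac12P(w(L)=0\mid O).$$
Using one family of $\kappa$ sections, we find that the breakdown probability is at least $1-(1-q/2)^\kappa$. Since that probability is increasing in $\varepsilon$, this settles all cases outside (4).

Assume (4) and condition on $O$. Let $X_L$ indicate that $L$ is critical and that $T$ breaks down at $A\cap L$. The same pairing shows that $p_L=P(X_L=1)$ satisfies
$$p_L\ge q_L-P(w(L)<-\eta\delta|L|).$$
Summed over $L$ and averaged over $O$, the last term is at most $G\kappa e^{-(1+\eta)\Lambda}$ by Lemma 1(a). This is negligible.

The $X_L$ are increasing in $A$. As in Newman (1980), we have
$$P(\text{all }X_L=0)\le\prod_L(1-p_L)+\sum_{\{L,L'\}}\operatorname{Cov}(X_L,X_{L'}).$$
This follows by induction from Harris's inequality, because $\sum Y_i-\prod Y_i$ is increasing in $Y_i=1-X_i\in\{0,1\}$. Harris's inequality also gives $E\prod(1-q_L)\le1-Q_*$. It remains to show that the covariances have a negligible expected sum.

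Irregular pairs are covered by Lemma 3(b). Pairs without a common observed cell have covariance zero. If some regular pair does share an observed cell, then $\pi d\ge\kappa^{1/4}/3$ and $\Lambda\le2\log\kappa$. Hence $\mu\to0$ and $I\sim\pi\mu^2/2$. With overwhelming probability, $\nu(L\setminus L')\ge0.999\pi|L|$ for all $L\ne L'$. Given such an $O$, Hoeffding's inequality bounds both $p_L$ and $P(w(L'\setminus L)\le2\eta\delta|L'|)$ by $e^{-0.99\Lambda}$. Conditioning on $Z=A\cap L\cap L'$ then gives
$$\operatorname{Cov}(X_L,X_{L'})\le e^{-0.99\Lambda}\,E|P(X_L=1\mid Z)-p_L|+P(w(L\cap L')<-\eta\delta|L'|).$$
The last terms have a negligible expected sum by Lemma 2.

By Pinsker's inequality, $E|P(X_L=1\mid Z)-p_L|\le p_L\sqrt{2K_{L'}}$, where $K_{L'}$ is the relative entropy of the law of $Z$ given $X_L=1$ with respect to the law of $Z$. The sections $L'$ of one family cut $L$ into independent pieces, so their $K_{L'}$ sum to at most $\log(1/p_L)$. By Cauchy–Schwarz, the first terms add up to at most
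$$Ce^{-0.99\Lambda}\sum_Lp_L\sqrt{\kappa\log(1/p_L)}\le C\kappa^{3/2}e^{-1.97\Lambda},$$
which is negligible. $\square$

## 3 The $L_1$ estimator

The $L_1$ estimator minimizes $\sum_{x\in O}|y_x-f(x)|$ over $f\in V$. We count it as breaking down as soon as some choice of minimizers is unbounded.

**Theorem 2** *Under model (1), the breakdown probability of the $L_1$ estimator lies between $Q$ and $(1+o(1))Q$. It is thus asymptotically minimal among regression equivariant estimators, up to the factor $Q/Q_*\le2$ caused by ties.*

We start from a known criterion (He et al. 1990, Ellis and Morgenthaler 1992, Mizera and Müller 1999).

**Lemma 4** *The $L_1$ estimator resists $A$ if and only if*
$$\sum_xw_x|f(x)|>0\quad\text{for all nonzero }f\in V.\tag{9}$$

**Proof:** Comparing a minimizer $f$ with $0$ gives $\sum w_x|f(x)|\le2\sum_{O\setminus A}|y_x|$. Under (9) this bounds $f$. If (9) fails at $f$, add $sf$ to the responses in $A$, and suppose that the minimizers $f_s$ stay bounded. For large $s$, passing to $f_s+sf/2$ raises the objective by at most $\frac s2\sum w_x|f(x)|\le0$. This gives an unbounded minimizer. $\square$

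Taking $f=1_L$ shows that a lost section causes breakdown. We must show that little else does.

For coefficients $g=(g_L)$ put $f_g=\sum g_L1_L$ and $\|g\|=\sum|L||g_L|$. Let $\|f\|_1=\sum_x|f(x)|$. The ANOVA component of $f$ belonging to a set $U$ of variables is a signed sum of $2^{|U|}$ marginal averages of $f$. Hence
$$\text{every }f\in V\text{ equals some }f_g\text{ with }\|g\|\le D\|f\|_1 .\tag{10}$$
The main step is to show that the random part of (9) sees $|f_g|$ almost as if the sections did not overlap. Put
$$\xi_x=w_x-\delta,\qquad R_g=|f_g|-\sum_L|g_L|1_L\le0 .$$

**Lemma 5** *With overwhelming probability, $\sum_x\xi_xR_g(x)\ge-\theta\delta\|g\|$ for all $g$.*

**Proof:** In the nearly clean case the sum is at least $(1-\delta)\sum R_g\ge-\theta\delta\|g\|$. In the main case let $Z=\sup_{\|g\|\le1}|\sum\xi_xR_g(x)|$. We first prove that $EZ=o(\delta)$.

Let all $\gamma$'s below be independent standard normal variables. By symmetrization, and since $R_0=0$, it suffices to show that
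$$W=E_\gamma\sup_{\|g\|\le1}\sum_{x\in O}\gamma_xR_g(x)=o(\delta)$$
when $O$ satisfies (6). The other sets $O$ contribute at most $Cn^{-9}=o(\delta)$ to $EZ$.

Put $\vartheta=\beta^{1/3}$ and
$$\tau_L=\frac{2}{\vartheta\pi|L|}\sum_{L'\ne L}\nu(L\cap L')|g_{L'}| .$$
Let $\bar g_L$ be $g_L$ truncated to $[-\tau_L,\tau_L]$. For a second coefficient vector $g'$, define $\tau'_L$ and $\bar g'_L$ in the same way.

Change $g$ into $g'$ one family at a time. In the step for the family of $L$, the value of $R$ at $x\in L$ changes by the increment of $t\mapsto|t+h_x|-|t|$ between $g_L$ and $g_L'$, where
$$|h_x|\le\sum_{L'\ni x,\,L'\ne L}(|g_{L'}|+|g'_{L'}|).$$
This function is 2-Lipschitz, and it is constant on each side of $[-|h_x|,|h_x|]$. By Markov's inequality, $|h_x|>\max(\tau_L,\tau_L')$ in at most $\vartheta\pi|L|$ observed cells of $L$. There the change is at most $2|g_L-g'_L|$. In the other observed cells it is at most $2|\bar g_L-\bar g_L'|+2|\tau_L-\tau_L'|$. Therefore
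$$\sum_O(R_g-R_{g'})^2\le C\sum_L\pi|L|\left\{\vartheta(g_L-g_L')^2+(\bar g_L-\bar g'_L)^2+(\tau_L-\tau_L')^2\right\}.$$
By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increments has a smaller expected supremum. Since $|\bar g_L|\le\tau_L$, we obtain
$$W\le CE\sup_{\|g\|\le1}\sum_L\sqrt{\pi|L|}\,(\sqrt\vartheta\,\gamma_Lg_L+\gamma'_L\bar g_L+\gamma''_L\tau_L)\le C\sqrt{\frac{\vartheta\pi\log\kappa}d}+\frac C\vartheta E\max_{L'}Y_{L'},$$
where
$$Y_{L'}=\sum_{L\ne L'}\frac{\nu(L\cap L')}{|L'|\sqrt{\pi|L|}}\,(|\gamma_L'|+|\gamma_L''|).$$
By (6), $Y_{L'}$ has mean at most $C\sqrt{\pi/d}$ and Lipschitz constant at most $C\sqrt{\beta\pi/d}$. Gaussian concentration gives $E\max Y_{L'}\le C\sqrt{\pi/d}\,(1+\sqrt{\beta\log\kappa})$. Thus
$$W\le C\beta^{1/6}\sqrt{\pi\log\kappa/d}\le C\beta^{1/6}\delta=o(\delta).$$

Next, (2) gives for $\|g\|\le1$
$$\sum_xR_g(x)^2\le2\sum_{L\ne L'}|g_L||g_{L'}||L\cap L'|\le\frac2{cd}.$$
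So each sum defining $Z$ has variance at most $\sigma^2=2\pi/(cd)$, and its independent centered terms are bounded by $U=2/d$. Talagrand's inequality (Talagrand 1996; Ledoux 2001, Chapter 7) then states that
$$P(Z\ge EZ+t)\le3\exp\Big\{-\frac t{CU}\log\Big(1+\frac{tU}{\sigma^2+U\,EZ}\Big)\Big\}.$$
For $t=\theta\delta/2$, the fraction inside the logarithm is at least $\omega\mu$ with $\omega\to\infty$. Since $\log(1+\omega\mu)\ge\mu\log(1+\omega)$ and $\mu\delta d\ge\Lambda/C$, the bound is at most $3e^{-\Lambda\log(1+\omega)/C}$. $\square$

Critical sections have little or nothing to spare, so they need an estimate whose error does not grow with their own coefficient. Put $\rho(t,z)=|t+z|-|t|-|z|$.

**Lemma 6** *With overwhelming probability, for all $L$, all real $t$ and all $g$ with $g_L=0$,*
$$\Big|\sum_{x\in L}w_x\rho(t,f_g(x))\Big|\le C\delta\sum_{L'\ne L}|L'|\sqrt{r(L',L)}\;|g_{L'}| .$$

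**Proof:** Write $\nu_{L'}=\nu(L\cap L')$. Since $|\rho(t,z)|\le2|z|$, the left side is at most $2\sum\nu_{L'}|g_{L'}|$. This suffices in the nearly clean case.

In the main case, condition on $O$. The mean of the sum is at most $2\mu\sum\nu_{L'}|g_{L'}|$ in absolute value. By (8) and homogeneity, it suffices to bound the centered sum by $C\sqrt\Lambda$ when $\sum\sqrt{\nu_{L'}}|g_{L'}|\le1$. Then $|f_g|\le1$ on $L\cap O$, so we may take $|t|\le1$. At the cost of an error 4, we may also take $t$ to be a multiple of $1/n$.

For fixed $t$, let $Y$ be the supremum over $g$ of the absolute centered sum. The function $\rho(t,\cdot)$ is 2-Lipschitz and vanishes at 0. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give, with random signs $\sigma_x$ and $\lambda>0$,
$$Ee^{\lambda Y}\le E\exp\Big(8\lambda\max_{L':\,\nu_{L'}>0}\nu_{L'}^{-1/2}\Big|\sum_{L\cap L'\cap O}\sigma_x\Big|\Big)\le2G\kappa e^{32\lambda^2}.$$
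Hence $P(Y>u)\le2G\kappa e^{-u^2/128}$. A union bound over $t$ and $L$ with $u=C\sqrt\Lambda$ completes the proof. $\square$

Call $L$ *poor* if $w(L)<(1-\theta)\delta|L|$.

**Lemma 7** *With overwhelming probability, for all $g$,*
$$\sum_{L\text{ poor}}|L||g_L|\le\|f_g\|_1+2\theta\|g\| .$$

**Proof:** A section is poor with probability at most $e^{-\Lambda/C}$. In the main case this is Bernstein's inequality. In the nearly clean case a poor section has more than $\theta|L|/2$ cells with $w_x\ne1$, which has probability at most $2^{|L|}e^{-\theta I|L|/2}\le e^{-\theta\Lambda/4}$.

Suppose that a family cuts $L'$ into $N\ge c$ equal parts. The probability that at least $\theta N/G$ of the corresponding sections are poor is at most $2^Ne^{-N\Lambda/C}$. So with overwhelming probability
$$\sum_{L\text{ poor},\,L\ne L'}|L\cap L'|\le\theta|L'|\quad\text{for all }L'.\tag{11}$$
Now sum the inequality $|f_g(x)|\ge|g_L|-\sum_{L'\ni x,\,L'\ne L}|g_{L'}|$ over the cells $x$ that lie in exactly one poor section $L$. By (11) this gives $\|f_g\|_1\ge(1-\theta)\sum_{\text{poor}}|L||g_L|-\theta\|g\|$. $\square$

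**Lemma 8** *With overwhelming probability the following holds. If $L_1$ breaks down while no section is lost, then there is an irregular pair of critical sections, or a regular pair with*
$$0<w(L),\,w(L')\le\kappa^{-0.09}\delta d .\tag{12}$$

**Proof:** We work on the events of Lemmas 2, 3(a), 5, 6 and 7. Suppose that no section is lost and that there is no irregular pair of critical sections. Let $\mathcal H$ be the set of critical sections. With the constant of Lemma 6, put
$$\chi(L')=C\delta|L'|\sum_{L\in\mathcal H,\,L\ne L'}\sqrt{r(L',L)} .$$
By (6) and Lemma 3(a),
$$\chi(L')\le C\delta|L'|(\sqrt\beta+\kappa^{0.03-1/8})\le\theta\delta|L'|\quad\text{for all }L'.$$
A critical section leans on no other critical section, so $\chi(L')\le\kappa^{-0.09}\delta d$ for $L'\in\mathcal H$. If (12) holds for no regular pair, we can therefore list $\mathcal H$ as $H_1,\dots,H_s$ in such a way that $w(H_j)>\chi(H_j)$ for $j<s$. We show that (9) then holds.

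Write $f=f_g$, choosing $g$ so that $\sum_{L\notin\mathcal H}|L||g_L|$ is minimal. Let $h$ be $g$ with its critical coefficients set to zero. By minimality and (10), $\|h\|\le D\|f_h\|_1$. We have
$$\sum_xw_x|f_h(x)|=\delta\|f_h\|_1+\sum_{L\notin\mathcal H}|h_L|\,(w(L)-\delta|L|)+\sum_x\xi_xR_h(x).$$
In the middle sum, $w(L)-\delta|L|$ is at least $-\theta\delta|L|$ if $L$ is not poor, and at least $-(1-\eta)\delta|L|$ in any case. Lemmas 5 and 7 yield
$$\sum_xw_x|f_h(x)|\ge\eta\delta\|f_h\|_1-4\theta\delta\|h\|\ge4\theta\delta\|h\| .\tag{13}$$

Now add the terms $t_j1_{H_j}$, with $t_j=g_{H_j}$, to $f_h$ in the order $j=1,\dots,s$. If $F$ is the function before step $j$, this step changes the sum in (9) by
$$|t_j|w(H_j)+\sum_{x\in H_j}w_x\rho(t_j,F(x)).$$
By Lemma 6, the second term is controlled by $h$ and $t_1,\dots,t_{j-1}$. Adding up the steps, we find
$$\sum_xw_x|f(x)|\ge3\theta\delta\|h\|+\sum_{j<s}|t_j|\,(w(H_j)-\chi(H_j))+|t_s|w(H_s),$$
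where the last two terms are absent if $s=0$. This is positive for $f\ne0$. $\square$

**Proof of Theorem 2:** The lower bound follows from Lemma 4. For the upper bound we may assume (4), since otherwise $Q\to1$. By Lemmas 8 and 3(b), it remains to bound the probability of (12). That event requires $\Lambda\le2\log\kappa$ and $\kappa^{-0.09}\delta d\ge1$. By Lemma 1(c), its probability is at most $\kappa^{0.91+o(1)}e^{-\Lambda}\le\kappa^{0.94}e^{-1.01\Lambda}$, which is negligible. $\square$

Lemma 8 also determines the moment of breakdown. Give every observed cell an independent uniform time in $[0,1]$, at which it becomes an outlier. Let $\varepsilon_{L_1}$ be the first time at which $L_1$ breaks down, and $\varepsilon_{\rm lost}$ the first time at which a section is lost.

**Theorem 3** *Under model (1), $P(\varepsilon_{L_1}=\varepsilon_{\rm lost})\to1$. Moreover,*
$$\frac{1-2\varepsilon_{L_1}}{\sqrt{\zeta(2-\zeta)}}\to1\ \text{ in probability, where }\ \zeta=\min\Big(1,\frac{1-\kappa^{-1/d}}{\pi}\Big).\tag{14}$$

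**Proof:** Always $\varepsilon_{L_1}\le\varepsilon_{\rm lost}$. Let $[\varepsilon_1,\varepsilon_2]$ be the set of $\varepsilon<1/2$ with $(1-\eta/2)\log\kappa\le\Lambda\le2\log\kappa$. If this set is empty, both times are zero with probability tending to one. Otherwise, with probability tending to one, both times lie in it. Here we use Theorem 2 and $Q\le G\kappa e^{-\Lambda}$.

The function $I=-\log(1-\pi+\pi\sqrt{1-\mu^2})$ is convex in $\mu$ and vanishes at 0. So $\delta$ varies by at most a factor 3 on $[\varepsilon_1,\varepsilon_2]$. Let $\mu_1,\delta_1$ be the values at $\varepsilon_1$.

On this interval take a fine grid of mesh $n^{-3}$ and a coarse grid of mesh $\kappa^{-0.09}\mu_1$, both starting at $\varepsilon_1$. With probability tending to one, the conclusions of Lemmas 2 and 8 hold at all grid points, and all contamination times are more than $n^{-3}$ apart. If $\varepsilon_{L_1}<\varepsilon_{\rm lost}$, one of the alternatives in Lemma 8 then occurs at some point of the fine grid.

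An irregular pair that is critical at that point is weak at $\varepsilon_2$. By Lemma 3(b) this has probability tending to zero.

In the other alternative, $u=\kappa^{-0.09}\delta_1d\ge1$. Put $v=\kappa^{0.001}u$. During a coarse interval, a section with at most $3d$ cells receives on average at most $3u$ new outliers. It receives $v/4$ or more with probability at most $2^{-v/4}$, so we may assume that this never happens. At the preceding coarse point the regular pair then has $0<w(L),w(L')\le v$. Also $|w(L\cap L')|\le v$ by (7). Hence
$$|w(L\setminus L')|\le2v\quad\text{and}\quad|w(L')|\le v .$$
These two events are independent, and regularity implies $|L\setminus L'|\ge(1-\kappa^{-1/4})d$. Apply Lemma 1(c) to both and sum over pairs and coarse points. The total is at most
$$\kappa^{2+0.09-0.178-(2-\eta)+o(1)}\to0 .$$

For (14), put $\mu^*=\sqrt{\zeta(2-\zeta)}$. At $\mu^*$ we have $\Lambda\le\log\kappa$, with equality if $\zeta<1$. Fix $s\in(0,1)$. By convexity, $\Lambda\le(1-s)\log\kappa$ at $(1-s)\mu^*$, so $Q\to1$ there by Lemma 1(a). If $(1+s)\mu^*\le1$, then $\Lambda\ge(1+s)\log\kappa$ at that value, and $Q\le G\kappa^{-s}\to0$. $\square$

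### Remarks

1. Consider a complete $c\times c\times c$ table without three-factor interaction. No equivariant estimator has a breakdown value above roughly $1/(2c^2)$. By (14), $L_1$ resists a randomly placed fraction $\frac12-(1+o(1))\sqrt{\log c/c}$ of the cells. Under independence, the corresponding figures are $1/(2c)$ and $\frac12-(1+o(1))\sqrt{\log c/(2c^2)}$.

2. Neither the size of the table nor the randomness can be dropped. Take the independence model on $\{-1,1\}^5$, where every nonzero $f\in V$ is nonzero in at least 16 cells. For $f=1+\sum x_i$, the seven cells with $|f|\ge4$ carry 30 of the total $\|f\|_1=60$. So $L_1$ breaks down with seven outliers, whereas losing a section takes eight, and Theorem 2 fails for this table as $\varepsilon\to0$.

   Now split every category into $k$ categories. The enlarged pattern still breaks $L_1$. Averaging over the subtables that keep one copy of each category shows that it covers less than half of the support of every nonzero $f\in V$. So the theorem of Terbeck and Davies (1998) does not extend to multi-way tables, however large.

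## 4 Association models

For ordered categories one adds terms built from scores, as in the uniform association model of Goodman (1979). More generally, enlarge $V$ by covariates $z_1,\dots,z_k$ with $|z_j|\le1$. We exclude leverage by requiring, for some $\alpha>0$,
$$\Big\|f+\sum_j\gamma_jz_j\Big\|_1\ge\alpha n\sum_j|\gamma_j|\quad\text{for all }f\in V,\ \gamma\in\mathbb R^k .\tag{15}$$

The uniform association terms are $z_U=\prod_{i\in U}(2x_i-c_i-1)/c_i$, for sets $U$ contained in no generator. They are orthogonal to $V$ and to each other, and $\sum_xz_U(x)^2\ge4^{-m}n$. Any collection of them therefore satisfies (15) with $\alpha=8^{-m}$. For $m=2$ this is the model in Section 4 of Hubert (1997).

**Theorem 4** *Fix $k$ and $\alpha$. Theorems 1, 2 and 3 hold for the enlarged model under (15), with the same sections and the same $Q$, $Q_*$ and $\zeta$.*

**Proof:** Constants may now depend on $k$ and $\alpha$. Theorem 1 only uses that the $1_L$ belong to the model, and Lemma 4 holds for any linear model. It thus suffices to prove Lemma 8.

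Treat $z_j$ as an extra section $Z_j$, which consists of all $n$ cells and is never critical or poor. Its coefficient $\gamma_j$ contributes $\gamma_jz_j$ to $f_g$ and $n|\gamma_j|$ to $\|g\|$, and $|\gamma_jz_j|$ is subtracted in the definition of $R_g$. By (15), statement (10) holds with $D=3^m(1+1/\alpha)+1/\alpha$. We define $\theta$ from this $D$.

In Lemma 5, let $L'$ also run over the $Z_j$. The variance bound is unchanged, since $n\ge cd$. The variable $Y_{Z_j}$ has mean at most $C\sqrt{\pi/d}$ and Lipschitz constant at most $C\sqrt{\pi/n}$. Changing $\gamma_j$ adds $C\pi n(\gamma_j-\gamma_j')^2$ to the squared increments. This adds $C\sqrt{\pi/n}=o(\delta)$ to $W$.

Lemma 6 holds with the same proof, because $|z_j|\le1$. Here $r(Z_j,L)\le C|L|/n\le C/c$. In Lemma 8 there is either at most one critical section, or all critical sections have at most $3d$ cells. In both cases
$$\chi(Z_j)\le C\delta n(c^{-1/2}+\kappa^{0.03-1/2})\le\theta\delta n .$$

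Summing (11) over the sections $L'$ of two families shows that the sizes of the poor sections add up to at most $2\theta n$. So Lemma 7 holds with $3\theta$ in place of $2\theta$.

Finally, with overwhelming probability $\sum_x\xi_x|z_j(x)|\ge-\theta\delta n$. In the main case this is Bernstein's inequality. In the nearly clean case it can fail only if more than $\theta n/4$ cells have $w_x\ne1$, which has probability at most $2^ne^{-\theta In/4}\le e^{-\kappa\Lambda/C}$.

Hence (13) holds with $3\theta\delta\|h\|$ as its last member. This still exceeds the loss $\theta\delta\|h\|$ caused by $\chi$, and the proof of Lemma 8 goes through. $\square$
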